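# Causal Discovery for Linear Models with Arbitrary Latent Structure via Zeros of the Moment Generating Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-sample causal discovery in linear non-Gaussian models whose latent variables may cause one another and may interact with the observed variables in any pattern. We replace higher-order cumulants by the complex zeros of the moment generating function. Each zero belongs to a column of the mixing matrix, and weak disturbances produce no zeros near the origin, however many of them there are.

For sub-Gaussian disturbances, our algorithm estimates to accuracy $\varepsilon$ the column of every non-Gaussian disturbance that explains a fraction $\tau$ of the variance of one of the $p$ observed variables. It uses $(\tau\varepsilon)^{-O(1/\tau)}\log p$ samples, with no condition on the number of latent variables or on the conditioning of the mixing matrix. When all disturbances are of this kind, it recovers the whole graph up to distributional equivalence. For bounded out-degree and a fixed faithfulness margin, this takes $O(\log p)$ samples and polynomial time. A lower bound shows that the factor $\log p$ and the order $1/\tau$ of the exponent are optimal.

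## 1. Introduction

Unobserved variables are the main obstacle to learning a causal graph from observational data. Methods based on conditional independence, such as FCI [2], allow for them but do not describe how they are related to each other. More can be learned when the equations are linear and the disturbances are non-Gaussian [3]. In the latent-variable version of this model, LvLiNGAM, the observed vector is a linear mixture of independent disturbances. Hoyer et al. [4] and Salehkaleybar et al. [5] therefore estimate it by overcomplete independent component analysis (ICA).

Since overcomplete ICA is hard to optimize, later work turned to cumulants. Schkoda et al. [6], Chen et al. [7], and Cai and Hara [8] identify causal directions in the presence of $\ell$ latent confounders. Their rank conditions involve cumulants whose order grows linearly with $\ell$, and every confounder counts toward $\ell$, however weak it is.

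Causal relationships among latent variables have mostly been studied through pure children [9, 10]. Cai, Gao and Hara [1] removed the purity requirement. They recover the latent DAG when each observed variable has one latent parent and no edge joins the observed children of different latent variables. They leave open the construction of a framework without these restrictions.

What is identifiable without such restrictions is now understood. Adams et al. [11] gave graphical conditions for unique identification, and Dai et al. [12] characterized distributional equivalence for arbitrary graphs. These results start from the mixing matrix, whose estimation remains the difficulty. Guarantees for overcomplete ICA such as [13] depend on the number of disturbances and on the smallest singular value of a Khatri–Rao power of the mixing matrix. Sum-of-squares methods [14] can avoid this singular value when a sum of tensor powers of the columns is given, but a cumulant tensor carries unknown weights that may vanish or cancel. In low dimension, recovering all columns can require exponentially many samples [15]. High-dimensional consistency is known for models without latent variables [16].

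### 1.1. Contributions

We show that the statistical cost of the problem is governed by the strength of the disturbances one wants to find, and not by the number of other disturbances. The idea is elementary. The moment generating function of an observed variable $X_i$ is a product over the disturbances. At a simple complex zero $z$, exactly one factor vanishes, and differentiation shows that

$$
\frac{E[X e^{zX_i}]}{E[X_i e^{zX_i}]}
$$

is a column of the mixing matrix, up to scale. The work lies in making this observation stable when zeros collide, uniformly in the dimension.

Our main results are the following.

1. We estimate all sufficiently strong columns of an arbitrary mixing matrix from $O(\log p)$ samples, uniformly in the number of latent variables (Theorem 3.1). This yields ancestral relationships among observed variables (Corollary 3.2).
2. We recover in polynomial time the columns that are strong only in an unknown linear combination of the observed variables (Theorem 3.3).
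3. We recover the whole graph up to equivalence, and exactly under the conditions of [11]. Multiple latent parents, edges between clusters, edges from observed to latent variables, and cycles are allowed (Theorem 3.6).
4. We prove a lower bound that matches these sample sizes up to the constant in the exponent (Theorem 4.1).

To our knowledge, Theorem 3.6 is the first finite-sample guarantee for recovering a general latent graph in this model.

Several ingredients have precedents. The link between zeros and non-Gaussianity is classical [17], and a quantitative form appears in [18]. Zero sets are used for blind deconvolution in [19, 20], and derivatives of the characteristic function away from the origin are used for ICA in [13, 21]. Matching parameters across nearby projections is familiar from mixture learning [25]. We take random tensor contractions from [14] and a moment-matching bound from [23]. The last stage of our algorithm uses Mason's $\alpha$-function [22] and the matroid viewpoint of [12].

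Section 2 introduces the model and the basic facts about zeros. Section 3 presents the method, Section 4 the lower bound, and Section 5 the limitations. The proofs are in the Appendices.

## 2. Preliminaries

### 2.1. LvLiNGAM

Let $X=(X_1,\dots,X_p)^\top$, $p\ge2$, be the observed variables, let $L$ be a set of $q$ latent variables, and put $V=X\cup L$. The number $q$ is finite and unknown. Let $\mathcal G$ be a directed graph on $V$ without self-loops. Write $\mathrm{Ch}(v)$ for the children of $v$, and put $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Ch}(v)$. The model is

$$
V=BV+Du,\qquad X=Mu=\sum_{v\in V}m_vu_v. \tag{2.1}
$$

Here $B_{wv}\ne0$ exactly when $v\to w$, the matrix $I-B$ is invertible, and $D$ is positive diagonal. The disturbances $u_v$ are independent, with mean zero and variance one. The mixing matrix $M$ consists of the observed rows of $(I-B)^{-1}D$. Its columns are $m_v=(m_{iv})_i$. We write $e_i$ for the $i$-th unit vector of $\mathbb R^p$.

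Two graphs are *equivalent* if they generate the same set of distributions of $X$ as the coefficients and the non-Gaussian disturbances vary. For $Z\subseteq X$ and $Y\subseteq V$, a *cut* from $Y$ to $Z$ is a vertex set that meets every directed path from $Y$ to $Z$, including paths of length zero. The *path rank* $\rho_{\mathcal G}(Z,Y)$ is the smallest size of a cut.

**Proposition 2.1** (Dai et al. [12]).

1. For generic coefficients, $\operatorname{rank}M_{Z,Y}=\rho_{\mathcal G}(Z,Y)$ for all $Z$ and $Y$.
2. Let $\mathcal G$ and $\mathcal H$ be graphs on $V$ in which every nonempty set of latent variables has at least two children outside the set. They are equivalent if and only if some permutation $\pi$ of $V$ satisfies $\rho_{\mathcal G}(Z,Y)=\rho_{\mathcal H}(Z,\pi(Y))$ for all $Z\subseteq X$ and $Y\subseteq V$.

Fix $\sigma\ge1$, $\nu,\gamma\in(0,1]$, $\tau\in(0,1/2]$, and an integer $d\ge1$. The algorithms take these constants as inputs.

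**Definition 2.2** (Visibility). A disturbance $u_v$ is *$\nu$-non-Gaussian* if $|\mathrm{cum}^{(k)}(u_v)|\ge k!\,\nu^k$ for some $k\ge3$. The variable $v$ is *visible in $X_i$* if, in addition, $m_{iv}^2\ge\tau$.

The order $k$ is unknown and may depend on $v$. For vectors $a_1,\dots,a_r$, define

$$
\operatorname{mar}(a_1,\dots,a_r)=\min_{\|c\|_\infty=1}\Big\|\sum_jc_ja_j\Big\|_\infty ,
$$

which is zero exactly when the vectors are linearly dependent. We use the following assumptions.

- **A1.** $Ee^{su_v}\le e^{\sigma^2s^2/2}$ for all real $s$ and all $v$, and $\mathrm{Var}(X_i)\le1$ for all $i$.
- **A2.** Every $v\in V$ is visible in some observed variable.
- **A3.** The rank identities of Proposition 2.1(1) hold, and the columns of $M$ are pairwise linearly independent.
- **A4.** Every variable has at most $d$ children. Every list of at most $d+2$ vectors, formed from the normalized columns $\bar m_v=m_v/\|m_v\|_\infty$ and at most one $e_i$, has margin zero or at least $\gamma$.

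Assumption A3 consists of faithfulness and minimality. Once $X$ is standardized, every model satisfying A3 with sub-Gaussian, non-Gaussian disturbances satisfies the other assumptions for some constants. Thus no minimal graph is excluded. Theorem 3.1 needs only A1.

### 2.2. Cumulants and zeros

Under A1, define the entire functions

$$
g_v(z)=Ee^{zu_v/\sigma},\qquad \Phi(w)=Ee^{w^\top X/\sigma}=\prod_vg_v(m_v^\top w).
$$

They satisfy

$$
|g_v(z)|\le e^{|z|^2/2},\qquad 
|\Phi(w)|\le e^{\mathrm{Var}((\operatorname{Re}w)^\top X)/2}\le e^{\|w\|_1^2/2}. \tag{2.2}
$$

**Lemma 2.3.** Let $g$ be entire, with $g(0)=1$ and $|g(z)|\le e^{|z|^2/2}$. Every zero of $g$ has modulus greater than $1/2$, and at most $4r^2$ zeros, counted with multiplicity, have modulus at most $r$. If $u_v$ is $\nu$-non-Gaussian, then $g_v$ has a zero of modulus at most $4(\sigma/\nu)^3$.

Put

$$
R=\lceil4(\sigma/\nu)^3\tau^{-1/2}\rceil,\qquad K=256R^2 .
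$$

Fix $i$. A *root* is a pair $l=(v,\zeta)$ with $m_{iv}\ne0$ and $g_v(\zeta)=0$. Its position and velocity are $z_l=\zeta/m_{iv}$ and $b_l=m_v/m_{iv}$. We call the root *near* if $|z_l|\le8R$.

**Lemma 2.4.** For $t\in\mathbb R^p$, the zeros of $z\mapsto\Phi(ze_i+t)$ are exactly the points

$$
z_l(t)=z_l-b_l^\top t . \tag{2.3}
$$

If $\|t\|_1\le1/4$, then $|z_l(t)-z_l|\le|z_l|/2$. There are at most $K$ near roots, and each satisfies $\|b_l\|_\infty\le16R$ and $m_{iv}^2\ge1/K$. Every variable visible in $X_i$ has a root with $|z_l|\le R$.

So the zeros move linearly under exponential tilting, and their velocities are the columns of $M$. The bound $K$ does not involve $p$ or $q$.

## 3. Proposed Method

The method has three stages. The first estimates columns of $M$ by tracking zeros. The second finds the small linear dependencies among these columns. The third builds a graph from the dependencies. Running times count arithmetic operations and evaluations of the exponential function. The data are $n$ independent copies of $X$.

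### 3.1. Stage I: Estimating the Visible Columns

Given $\varepsilon\in(0,1/2]$, put

$$
\delta=\varepsilon K^{-9},\qquad \eta=\tfrac14\big(\delta/(13R)\big)^{150R^2}.
$$

Let $\Gamma$ be an $\eta^2$-net of the disc $|z|\le3R$, contained in the disc and of size $O(R^2\eta^{-4})$. Let $\hat\Phi(w)$ be the median-of-means estimate of $\Phi(w)$, computed separately for the real and imaginary parts. For fixed $i$, the estimated zero set at the tilt $t$ is

$$
\Omega(t)=\{z\in\Gamma:|\hat\Phi(ze_i+t)|\le2\eta\}.
$$

A slope $\beta\in\delta\mathbb Z\cap[-17R,17R]$ is *admissible* for $(t,z,j)$ if

$$
\operatorname{dist}\big(z-\beta s,\ \Omega(t+se_j)\big)\le3\delta
\quad\text{for all } s\in\{1,\dots,K+1\}\cdot K^{-2}.
$$

When several roots share a position, slopes in different coordinates may belong to different columns. The algorithm detects such collisions and separates them by tilting along a small set $J$ of coordinates.

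**Algorithm 1** (run for each $i=1,\dots,p$).

1. Set $J=\emptyset$.
2. Draw $t_j$ independently and uniformly from $\{1,\dots,K^4\}\cdot K^{-7}$ for $j\in J$. Set the other coordinates of $t$ to zero.
3. For every $z\in\Omega(t)$ with $|z|\le2R$ and every $j$, list the admissible slopes.
4. If some list contains two slopes more than $\varepsilon/2$ apart, add one such coordinate $j$ to $J$ and return to step 2. After $K^2$ unsuccessful rounds, restart at step 1.
5. Otherwise, form one vector for each such $z$ by choosing an admissible slope in each coordinate. Return the set $\mathcal D_i$ of these vectors.

**Theorem 3.1.** There are constants $C,c>0$, depending only on $\sigma$ and $\nu$, with the following property. Assume A1, let $\varepsilon,\alpha\in(0,1/2]$, and take

$$
n=\lceil(\tau\varepsilon)^{-C/\tau}\log(p/\alpha)\rceil .
$$

With probability at least $1-\alpha$, Algorithm 1 stops within $O(p^2n^2)$ operations in total, and for every $i$:

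1. If $v$ is visible in $X_i$, then $\|b-m_v/m_{iv}\|_\infty\le\varepsilon$ for some $b\in\mathcal D_i$.
2. If $b\in\mathcal D_i$, then $\|b-m_v/m_{iv}\|_\infty\le\varepsilon$ for some $v$ with $m_{iv}^2\ge c\tau$.

The theorem holds for every mixture $X=Mu$ satisfying A1. The columns may be arbitrarily many and arbitrarily close to each other. The invisible disturbances may account for most of the variance, and may be Gaussian or not.

**Corollary 3.2.** Assume A1, and suppose that each $X_i$ is visible in itself. Run Algorithm 1 with $\varepsilon=\gamma/3$, and declare $X_i$ an ancestor of $X_j$ when $|b_j|>\gamma/2$ for all $b\in\mathcal D_i$. With probability at least $1-\alpha$, no false ancestor is declared, and every ancestral pair satisfying

$$
|m_{jv}|\ge\gamma|m_{iv}|\quad\text{for all } v\text{ with } m_{iv}^2\ge c\tau \tag{3.1}
$$

is declared.

Condition (3.1) involves at most $1/(c\tau)$ disturbances. No faithfulness condition is placed on the others.

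A latent variable high in a hierarchy may be weak in each observed variable but strong in a combination of them. Such combinations can also be found.

**Theorem 3.3.** Assume A1 and $\mathrm{Cov}(X)\preceq I$. There is a randomized algorithm with sample size and running time $(p/\varepsilon)^{C'}$, where $C'$ depends only on $\sigma,\nu,\tau$, that returns a set of unit vectors. With probability at least $0.9$, each of them is within Euclidean distance $\varepsilon$ of some $\pm m_v/\|m_v\|_2$, and every column with $\|m_v\|_2^2\ge\tau$ and a $\nu$-non-Gaussian disturbance is approximated in this way.

For whitened data, $\|m_v\|_2^2$ is the squared multiple correlation between $u_v$ and $X$.

### 3.2. Stage II: Identifying Dependencies among the Columns

Run Stage I with $\varepsilon=\gamma/(5(d+2))$, and normalize the outputs to have supremum norm one. Group together vectors that are within $\gamma/2$ of each other up to sign, and keep one representative of each group. Declare a list of representatives, possibly with one unit vector added, to be dependent if its margin is below $\gamma/2$. The margin of $r$ vectors is computed by $r$ linear programs.

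**Lemma 3.4.** Assume A1–A4. On the event of Theorem 3.1, the representatives correspond bijectively to $V$, and every list of the kind appearing in A4 is classified correctly.

In particular, this stage determines $q$. From now on we identify the representatives with $V$. The algorithm does not yet know which of them belong to observed variables.

### 3.3. Stage III: Identifying the Causal Structure

For $S\subseteq V$, let $\operatorname{span}S$ and $\operatorname{rank}S$ refer to the corresponding columns of $M$. A *flat* is a set $S$ that contains every $w$ with $m_w\in\operatorname{span}S$. Define

$$
F_v=\{w\in V:m_w\in\operatorname{span}\mathrm{Fa}(v)\}.
$$

**Lemma 3.5.** Assume A3.

1. $F_{X_i}$ is the smallest flat whose span contains $e_i$.
2. Every flat $F$ satisfies $|F|-\operatorname{rank}F=\#\{v\in L:F_v\subseteq F\}$.
3. For all $Z\subseteq X$ and $Y\subseteq V$,
$$
\rho_{\mathcal G}(Z,Y)=\min_{S\supseteq Y}\big(|S|-\#\{v\in V\setminus Z:F_v\subseteq S\}\big).
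$$

Each $F_v$ has rank at most $d+1$, so the dependencies found in Stage II suffice to compute these sets.

**Algorithm 2.**

1. List all flats of rank at most $d+1$, as the closures of independent sets of at most $d+1$ columns.
2. For each $i$, record the smallest listed flat whose span contains $e_i$, with the label $X_i$.
3. In order of increasing rank, compute $\mu(F)=|F|-\operatorname{rank}F-\sum_{F'\subsetneq F}\mu(F')$, where the sum runs over flats. Record $\mu(F)$ copies of $F$ with the label "latent".
4. By bipartite matching, choose distinct elements, one from each recorded set.
5. Give each chosen element the label of its set, and draw an edge from it to every other element of that set. Return the resulting graph $\hat{\mathcal G}$.

### 3.4. Summary

For an acyclic graph, the two conditions of Adams et al. [11] are as follows.

- *Bottleneck:* for every $v$, the set $\mathrm{Ch}(v)$ is the only smallest cut from $\mathrm{Ch}(v)$ to $X$.
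- *Strong non-redundancy:* there are no distinct $w\in L$ and $v\in V$ with $\mathrm{Ch}(w)\subseteq\mathrm{Fa}(v)$.

The class of Cai, Gao and Hara [1] consists of the DAGs with the following properties. No observed variable has a latent child, and each has exactly one latent parent. Each latent variable has at least two children, including an observed one. Finally, no edge joins different *clusters*, where a cluster is the set of observed children of a latent variable.

Combining the three stages gives the main result.

**Theorem 3.6.** Assume A1–A4, let $\alpha\in(0,1/2]$, and take

$$
n=\Big\lceil\Big(\frac{d}{\tau\gamma}\Big)^{C/\tau}\log\frac p\alpha\Big\rceil ,
$$

where $C$ depends only on $\sigma$ and $\nu$. With probability at least $1-\alpha$, Stages I–III run in time $n^2(p/\tau)^{O(d)}$ and the following hold.

1. $\hat{\mathcal G}$ is equivalent to $\mathcal G$.
2. If $\mathcal G$ is acyclic and satisfies the two conditions of [11], then $\hat{\mathcal G}=\mathcal G$ up to the names of the latent variables.
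3. If $\mathcal G$ belongs to the class of [1], then its clusters, its latent DAG, and the ancestral relationships among $X$ can be computed from $\hat{\mathcal G}$ in polynomial time.

Assumption A4 does not require long-range total effects to stay away from zero, as the next example shows.

**Example 3.7.** Let $L_k\to X_k$ for $k\le q$, let $L_q\to X_{q+1}$, and let $L_k\to L_{k+1}$ and $L_k\to L_{k+2}$ whenever these variables exist. Take uniform disturbances and $D=I/2$. The coefficients can be chosen in $[0.1,0.3]$ so that A1–A4 hold with constants independent of $q$ (Appendix C.4). Hence $O(\log q)$ samples recover the graph. The pair $(X_{q-1},X_q)$ has $q-1$ confounders with pairwise non-proportional effects, so the rank test of [6] needs cumulants of order greater than $q$ for this pair.

## 4. Optimality

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let $\sigma=1$, $\nu=1/3$, $d=2$, $\tau\le1/3$, and $\gamma\le c_0\tau^4$. Consider the acyclic models that satisfy A1–A4, in which each $X_i$ is visible in itself and every ancestral pair satisfies (3.1). Suppose that, on each of these models, a procedure returns the ancestral relationships among $X$ with probability at least $2/3$. Then

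$$
n\ge\gamma^{-1/(2\tau)}\log\big(1+\lfloor p/2\rfloor/4\big).
$$

The same bound holds for procedures that return an equivalent graph.

Together with Corollary 3.2 and Theorem 3.6, this shows that in this range the minimax sample complexity of both problems is

$$
\gamma^{-\Theta(1/\tau)}\log p .
$$

## 5. Conclusion

Zeros of the moment generating function isolate the strong disturbances of a linear non-Gaussian model from any number of weak ones. This gives an estimator for general latent graphs, without the restrictions to single latent parents and unconnected clusters in [1]. It also determines the sample complexity up to the constant in the exponent.

The results have three limitations. They require sub-Gaussian disturbances, so they do not cover the log-normal disturbances in the simulations of [1]. The running time of Stages II and III is exponential in the out-degree. Finally, our constants are far too large for direct use, and we report no experiments.

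## Appendix A. Auxiliary Lemmas and Proofs for Section 2

### A.1. The proof of Lemma 2.3

Jensen's formula gives $\sum_{|\zeta|<r}\log(r/|\zeta|)\le r^2/2$, where the sum runs over the zeros of $g$. Taking $r=1$ shows that $|\zeta|\ge e^{-1/2}>1/2$. Replacing $r$ by $er$ shows that the number $N(r)$ of zeros of modulus at most $r$ is at most $e^2r^2/2\le4r^2$.

By Hadamard's factorization,

$$
g_v(z)=e^{Q(z)}\prod_\zeta(1-z/\zeta)\,e^{z/\zeta+z^2/(2\zeta^2)},\qquad\deg Q\le2 .
$$

Comparing Taylor coefficients of $\log g_v$ gives $\mathrm{cum}^{(k)}(u_v/\sigma)/k!=-k^{-1}\sum_\zeta\zeta^{-k}$ for $k\ge3$. A $\nu$-non-Gaussian disturbance therefore has a zero. If $r_0$ is the smallest modulus of a zero, then for some $k\ge3$,

$$
(\nu/\sigma)^k\le\frac1k\sum_\zeta|\zeta|^{-k}=\int_{r_0}^\infty N(r)r^{-k-1}\,dr\le4r_0^{2-k}.
$$

Hence $r_0\le4^{1/(k-2)}(\sigma/\nu)^{k/(k-2)}\le4(\sigma/\nu)^3$. ∎

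### A.2. The proof of Lemma 2.4

We have $\Phi(ze_i+t)=\prod_vg_v(m_{iv}z+m_v^\top t)$. The factors with $m_{iv}=0$ are positive, and the other factors give (2.3).

Since $|m_{jv}|\le1$ and $|\zeta|>1/2$,

$$
\|b_l\|_\infty\le1/|m_{iv}|=|z_l|/|\zeta|\le2|z_l| .
$$

This proves the displacement bound and both inequalities for near roots. Lemma 2.3, applied to $z\mapsto\Phi(ze_i)$, bounds the number of near roots by $4(8R)^2=K$. The last assertion follows from Lemma 2.3 and $|m_{iv}|\ge\sqrt\tau$. ∎

### A.3. Two further lemmas

**Lemma A.1.** Let $f$ be entire, with $|f(0)|\ge1$ and $|f(z)|\le e^{(|z|+1)^2/2}$. If $|z|\le3R$ and $z$ is at distance at least $\delta$ from every zero of $f$, then $|f(z)|\ge4\eta$.

*Proof.* By Jensen's formula, $f$ has at most $(6eR+1)^2/2\le150R^2$ zeros in the open disc of radius $6R$. Write $f=Ph$, where $P$ is the Blaschke product of this disc with these zeros. Then $h$ has no zeros in the disc, $|h(0)|\ge1$, and $|h|\le e^{25R^2}$ there by the maximum principle.

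Harnack's inequality for the nonnegative harmonic function $25R^2-\log|h|$ gives $|h(z)|\ge e^{-50R^2}$ for $|z|\le3R$. Each Blaschke factor has modulus

$$
\frac{6R|z-\zeta|}{|36R^2-\bar\zeta z|}\ge\frac{\delta}{9R}.
$$

Thus $|f(z)|\ge e^{-50R^2}(\delta/(9R))^{150R^2}\ge4\eta$, because $9e^{1/3}<13$. ∎

Call $S\subseteq V$ *$Z$-closed* if it contains every $w$ for which $M_{Z,w}$ lies in the column span of $M_{Z,S}$.

**Lemma A.2.** Suppose that the rank identities of Proposition 2.1(1) hold. For all $Z\subseteq X$ and $S\subseteq V$,

$$
\operatorname{rank}M_{Z,S}\le|S|-\#\{v\notin Z:\mathrm{Fa}(v)\subseteq S\}.
$$

Equality holds if $S$ is $Z$-closed. In that case, every smallest cut $U$ from $S$ to $Z$ lies in $S$, and each $v\in S\setminus U$ satisfies $v\notin Z$ and $\mathrm{Fa}(v)\subseteq S$.

*Proof.* Let $a_v$ be column $v$ of $D^{-1}(I-B)$. These vectors are linearly independent, and $a_v$ has support $\mathrm{Fa}(v)$. By the definition of $M$,

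$$
Ma_v=0\quad(v\in L),\qquad Ma_{X_i}=e_i. \tag{A.1}
$$

Thus the variables $v\notin Z$ with $\mathrm{Fa}(v)\subseteq S$ give independent null vectors of $M_{Z,S}$. This proves the inequality.

Now let $S$ be $Z$-closed, and let $U$ be a smallest cut from $S$ to $Z$. If $U$ meets all paths from a vertex $w$ to $Z$, then

$$
\operatorname{rank}M_{Z,S\cup\{w\}}\le|U|=\operatorname{rank}M_{Z,S},
$$

so $w\in S$. This applies to each $w\in U$, and to each child of a vertex $v\in S\setminus U$. Such a vertex $v$ is not in $Z$, since its path of length zero would avoid $U$. The count in the lemma is therefore at least $|S|-|U|$, which proves equality. ∎

## Appendix B. Proofs of the Results in Section 3.1

### B.1. The proof of Theorem 3.1

**Step 1: sampling error.** Every tilt $t$ or $t+se_j$ used by the algorithm has $\ell_1$-norm at most $3/K\le1/4$. Hence $\hat\Phi$ is evaluated only at points with $\|w\|_1\le4R$. By (2.2), the second absolute moment of $e^{w^\top X/\sigma}$ at these points is at most $e^{32R^2}$.

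All possible evaluation points lie in a fixed set of size at most

$$
N_0=p^2|\Gamma|(K+2)(pK^4+1)^{K^2}.
$$

For a real variable with variance $s^2$, the median of $O(\log(1/\alpha'))$ block means has error $O(s\sqrt{\log(1/\alpha')/n})$ with probability at least $1-\alpha'$ [24]. By a union bound, $O(e^{32R^2}\eta^{-2}\log(N_0/\alpha))$ samples ensure that

$$
|\hat\Phi(w)-\Phi(w)|\le\eta\quad\text{at all possible evaluation points} \tag{B.1}
$$

with probability at least $1-\alpha/2$. This sample size is $(R/\varepsilon)^{O(R^2)}\log(p/\alpha)$, which has the stated form. From now on, fix a sample satisfying (B.1).

**Step 2: the estimated zeros.** For a tilt $t$, put $f(z)=\Phi(ze_i+t)$. Since $X$ is centered, $f(0)\ge1$. Together with (2.2), this shows that Lemma A.1 applies. Cauchy's estimate gives $|f'|\le e^{(3R+2)^2/2}\le1/\eta$ on $|z|\le3R$. We obtain two facts.

- **(a)** Every $z_l(t)$ of modulus at most $3R$ is within $\delta$ of $\Omega(t)$. Indeed, $|f|\le\eta$ at the nearest point of $\Gamma$.
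- **(b)** Every $z\in\Omega(t)$ is within $\delta$ of $z_l(t)$ for some root $l$, and every such root is near. Indeed, $|f(z)|\le3\eta$, so a root exists by Lemma A.1. It satisfies $|z_l(t)|\le4R$, so it is near by Lemma 2.4.

**Step 3: the admissible slopes.** Let $z\in\Omega(t)$ with $|z|\le2R$.

- **(c)** If $|z-z_l(t)|\le\delta$, then the point $\beta\in\delta\mathbb Z$ nearest to $b_{lj}$ is admissible for $(t,z,j)$.

To see this, note that $|b_{lj}|\le16R$ and $s\le2/K$. Thus $z_l(t+se_j)$ has modulus at most $3R$, and it is within $2\delta$ of $z-\beta s$. Now apply (a).

- **(d)** If $\beta$ is admissible for $(t,z,j)$, then some near root $l$ satisfies $|\beta-b_{lj}|\le\varepsilon/8$ and $|z-z_l(t)|\le20K\delta$.

By (b), for each of the $K+1$ values of $s$ there is a near root $l$ with

$$
|z-z_l(t)-(\beta-b_{lj})s|\le4\delta .
$$

There are at most $K$ near roots, so one root occurs for two values of $s$. Comparing these gives $|\beta-b_{lj}|\le8\delta K^2\le\varepsilon/8$. Substituting back gives $|z-z_l(t)|\le4\delta+8\delta(K+1)\le20K\delta$.

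**Step 4: correctness.** Suppose that the algorithm reaches step 5. By (c), every list is nonempty. Since each list has diameter at most $\varepsilon/2$, the vector formed for $z$ is within $\varepsilon/2+\delta\le\varepsilon$ of $b_l$ for every root with $|z-z_l(t)|\le\delta$.

Such a root exists by (b), and it has $m_{iv}^2\ge1/K\ge c\tau$. This proves assertion 2. If $v$ is visible in $X_i$, it has a root with $|z_l(t)|\le3R/2$. By (a), some $z\in\Omega(t)$ with $|z|\le2R$ lies within $\delta$ of it. This proves assertion 1.

**Step 5: termination.** Say that $J$ *splits* two near roots $l,l'$ if $|b_{lj}-b_{l'j}|>\varepsilon/4$ for some $j\in J$. Call the tilt $t$ *good* if

$$
|z_l(t)-z_{l'}(t)|\ge\varepsilon K^{-7}/8
$$

for every split pair. For a given split pair, condition on all coordinates of $t$ except one that splits it. At most one of the $K^4$ values of this coordinate violates the inequality. There are fewer than $K^2/2$ pairs, so all tilts in an attempt of $K^2$ rounds are good with probability at least $1/2$.

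Suppose that a round with a good tilt adds $j$ to $J$. By (d), there are near roots $l,l'$ with

$$
|b_{lj}-b_{l'j}|>\varepsilon/4,\qquad|z_l(t)-z_{l'}(t)|\le40K\delta<\varepsilon K^{-7}/8 ,
$$

where we used $K>320$. This pair was not split before the round and is split after it. There can be fewer than $K^2/2$ such rounds. Hence each attempt stops with probability at least $1/2$. With probability at least $1-\alpha/2$, at most $\lceil\log_2(2p/\alpha)\rceil$ attempts are needed for every $i$.

Each evaluation point has $O(K^2)$ nonzero coordinates. One round therefore costs $pn(R/\varepsilon)^{O(R^2)}$ operations. Summing over rounds, attempts and $i$ gives $O(p^2n^2)$ when $C$ is large enough. ∎

### B.2. The proof of Corollary 3.2

Work on the event of Theorem 3.1. If $X_i$ is not an ancestor of $X_j$, the column of $X_i$ has $j$-th entry zero. By assertion 1, some $b\in\mathcal D_i$ has $|b_j|\le\gamma/3$. If (3.1) holds, assertion 2 gives $|b_j|\ge2\gamma/3$ for all $b\in\mathcal D_i$. ∎

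### B.3. The proof of Theorem 3.3

Constants in this proof depend only on $\sigma,\nu,\tau$. We construct polynomially many unit vectors $\omega$ such that each required variable is visible in some $\omega^\top X$, with a smaller constant in place of $\tau$. We use throughout that $\sum_wm_wm_w^\top\preceq I$.

**Step 1: a nonzero cumulant.** Fix a required variable $v$, and put $a=m_v/\|m_v\|_2$. The function $z\mapsto\Phi(za)$ is bounded by $e^{|z|^2/2}$ and has a zero in $|z|\le R$. It follows that there are constants $k_0$ and $c_1>0$ such that

$$
|\mathrm{cum}^{(k)}(a^\top X)|\ge c_1\quad\text{for some }3\le k\le k_0 .
$$

Otherwise, Montel's theorem would give a limit of such functions that has a zero and whose logarithm at the origin is a quadratic polynomial. This contradicts the identity theorem. By A1, there is also a constant $C_1\ge c_1$ that bounds $|\mathrm{cum}^{(k)}(u_w)|$ for all $w$ and all $k\le k_0$.

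**Step 2: a random contraction.** Contracting the $k$-th cumulant tensor of $X$ with a tensor $h$ of order $k-2$ gives the matrix

$$
T[h]=\sum_w\mathrm{cum}^{(k)}(u_w)\,\langle h,m_w^{\otimes(k-2)}\rangle\,m_wm_w^\top .
$$

Its operator norm is at most $C_1\max_w|\langle h,m_w^{\otimes(k-2)}\rangle|$.

Write $T_0=T[a^{\otimes(k-2)}]=\sum_wy_wm_wm_w^\top$. Then $|a^\top T_0a|\ge c_1$ and $\sum_wy_w^2\le C_1^2$. The symmetric matrix with entries $(m_w^\top m_{w'})^2$ has row sums at most one. Therefore $\|T_0\|_F\le C_1$.

Let $h$ be standard Gaussian, and decompose it orthogonally as $h=h_0a^{\otimes(k-2)}+h'$. The variable $\langle h',m_w^{\otimes(k-2)}\rangle$ is centered Gaussian with variance at most $s_w=\|m_w\|_2^2\le1$, and $\sum_ws_w\le p$. For $x=\sqrt{2\log(4p)}$,

$$
P\Big(\max_w|\langle h',m_w^{\otimes(k-2)}\rangle|>x\Big)\le2\sum_we^{-x^2/(2s_w)}\le2e^{-x^2/2}\sum_ws_w\le\tfrac12 .
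$$

Markov's inequality gives $\|h'\|_2\le2p^{k/2}$ with probability at least $3/4$. Independently of $h'$, we have $h_0\ge16C_1x/c_1$ with probability at least $p^{-O(1)}$.

The relevant moments are bounded by A1. Hence $p^{O(1)}$ samples give, with probability at least $0.99$, estimates $\hat T$ of all cumulant tensors of order $k\le k_0$ with Frobenius error at most $c_1/(48p^{k/2})$. For such estimates, the three events above imply

$$
\|\hat T[h]/h_0-T_0\|_{\mathrm{op}}\le c_1/8 . \tag{B.2}
$$

So (B.2) holds with probability at least $p^{-O(1)}$.

**Step 3: a useful eigenvector.** Under (B.2), the matrix $N=\hat T[h]/h_0$ satisfies $|a^\top Na|\ge7c_1/8$ and $\|N\|_{\mathrm{op}}\le2C_1$. It has at most $(8C_1/(3c_1))^2$ eigenvalues of modulus greater than $c_1/2$. The corresponding orthonormal eigenvectors $\omega$ satisfy

$$
\sum_\omega(a^\top\omega)^2\ge\frac{3c_1}{16C_1}.
$$

One of them therefore has $(\omega^\top m_v)^2\ge\tau'$, for a constant $\tau'>0$.

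**Step 4: reduction to Theorem 3.1.** There are at most $p/\tau$ required variables. Collect all eigenvectors of $p^{O(1)}$ independent contractions for each $3\le k\le k_0$. With probability at least $0.99$, the collection contains a useful $\omega$ for every required variable.

Append all the variables $\omega^\top X$ to $X$. The extended vector satisfies A1. Apply Theorem 3.1 to a fresh sample, with parameters $\tau'$, $\varepsilon/(2\sqrt p)$ and $\alpha=0.01$. The first $p$ coordinates of each output are within Euclidean distance $\varepsilon/2$ of a multiple of a column, and this multiple has norm at least one. Normalizing these vectors proves the theorem. ∎

## Appendix C. Proofs of the Results in Sections 3.2–3.4

### C.1. The proof of Lemma 3.4

Since $\|m_v/m_{iv}\|_\infty\ge1$, each normalized output is within $2\varepsilon$ of some $\pm\bar m_v$. Every $v$ occurs, by A2. By A3 and A4, distinct normalized columns are at least $\gamma$ apart up to sign. As $4\varepsilon<\gamma/2$, the groups correspond exactly to the variables.

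Replacing the columns by their representatives changes the margin of a list by at most $2\varepsilon(d+2)<\gamma/2$. By A4, the classification is correct. ∎

### C.2. The proof of Lemma 3.5

A flat $F$ is $X$-closed, and it contains $\mathrm{Fa}(v)$ if and only if it contains $F_v$. Assertion 2 is therefore Lemma A.2 with $Z=X$.

By (A.1), $e_i\in\operatorname{span}F_{X_i}$. Conversely, let $F$ be a flat with $e_i\in\operatorname{span}F$, and put $Z=X\setminus\{X_i\}$. Deleting row $i$ amounts to taking the quotient by $e_i$. Thus $F$ is $Z$-closed and $\operatorname{rank}M_{Z,F}=\operatorname{rank}F-1$. Comparing the equalities of Lemma A.2 for $Z$ and for $X$ gives $\mathrm{Fa}(X_i)\subseteq F$. This proves assertion 1.

For every $S\supseteq Y$, Lemma A.2 gives

$$
\rho_{\mathcal G}(Z,Y)\le|S|-\#\{v\notin Z:\mathrm{Fa}(v)\subseteq S\}\le|S|-\#\{v\notin Z:F_v\subseteq S\}. \tag{C.1}
$$

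Let $S$ be the smallest $Z$-closed set containing $Y$. The first inequality is then an equality by Lemma A.2. So is the second, because a $Z$-closed set is a flat. This proves assertion 3. ∎

### C.3. The proof of Theorem 3.6

The sample size follows from Theorem 3.1 and the choice of $\varepsilon$ in Stage II. By A1 and A2, $\tau|V|\le\sum_{i,v}m_{iv}^2\le p$. There are thus $(p/\tau)^{O(d)}$ lists and flats to examine, which gives the running time.

By Lemmas 3.4 and 3.5(1), step 2 of Algorithm 2 records the sets $F_{X_i}$. Lemma 3.5(2) and induction on the rank give $\mu(F)=\#\{v\in L:F_v=F\}$. The recorded sets are therefore exactly the sets $F_v$, $v\in V$, with multiplicity. A matching exists because $v\in F_v$.

**Assertion 1.** In $\hat{\mathcal G}$, the vertex chosen from $F_v$ together with its children forms the set $F_v$. This vertex is labelled $X_i$ exactly when $v=X_i$.

Give $\hat{\mathcal G}$ generic coefficients. The first inequality in (C.1) and its equality case, applied to $\hat{\mathcal G}$, express its path ranks by the formula in Lemma 3.5(3). Hence the two graphs have the same path ranks, where $Z$ is specified by observed labels and $Y$ by columns.

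By A3, every single vertex has path rank one to $X$, and every pair has path rank two. In either graph, it follows that every nonempty set of latent variables has at least two children outside the set. Proposition 2.1(2) now gives equivalence.

**Assertion 2.** We show that $F_v=\mathrm{Fa}(v)$ for every $v$. Let $U$ be a smallest cut from $F_v$ to $X$, so that $|U|=\operatorname{rank}F_v$.

If $v$ is latent, then $|U|\le|\mathrm{Ch}(v)|$ by (A.1). The bottleneck condition gives $U=\mathrm{Ch}(v)$. If $v$ is observed, then $v\in U$ and $|U|\le|\mathrm{Ch}(v)|+1$. By acyclicity, $U\setminus\{v\}$ is a cut from $\mathrm{Ch}(v)$ to $X$, so $U=\mathrm{Fa}(v)$.

In both cases, Lemma A.2 shows that each $w\in F_v\setminus\mathrm{Fa}(v)$ is latent and has all its children in $F_v$. The last such $w$ in a causal order would satisfy $\mathrm{Ch}(w)\subseteq\mathrm{Fa}(v)$, contrary to strong non-redundancy. Thus $F_v=\mathrm{Fa}(v)$.

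The incidence matrix of the sets $\mathrm{Fa}(v)$ is triangular in a causal order. The matching is therefore unique, and $\hat{\mathcal G}=\mathcal G$.

**Assertion 3.** The path ranks of $\mathcal G$ are computed by maximum flow in $\hat{\mathcal G}$. In particular, we obtain the support of each column of $M$. The smallest support containing $i$ consists of $X_i$ and its descendants. This gives the ancestral relationships.

For each $i$, delete one column with this support. The remaining supports are those of the latent variables. They are distinct, and the smallest one containing $i$ belongs to the latent parent of $X_i$. This gives the clusters.

In the cluster of each latent variable $v$, choose a variable $r(v)$ without observed parents, and let $Z$ be the set of these variables. Up to scaling of rows and columns, $M_{Z,L}=(I-B_{L,L})^{-1}$.

The deletion above is ambiguous only if $X_i$ and a latent variable $v$ have the same support. In that case $v$ has no latent child and $X_i=r(v)$. The two columns are then proportional on $Z$, so the choice does not matter. By Cramer's rule, for distinct latent variables $v,w$,

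$$
v\to w\iff\rho_{\mathcal G}\big(Z\setminus\{r(v)\},\,L\setminus\{w\}\big)=q-1 .
$$

This gives the latent DAG. ∎

### C.4. Verification of Example 3.7

Here $d=3$, and the absolute row sums of $B$ are at most $0.6$. Each latent variable has standard deviation at most $1.25$, so A1 holds. Assumption A2 holds with $\nu=1/3$ and $\tau=1/400$.

Each minor of $I-B$ of order at most six factors into connected blocks, and each block involves a bounded range of consecutive indices $k$. Choose generic coefficients that are periodic in $k$, with a period exceeding this range. The minors that are not identically zero then take finitely many values, all nonzero. A sufficiently small generic perturbation keeps them uniformly away from zero and ensures A3.

For A4, let $m_v^\circ$ be the observed part of column $v$ of $(I-B)^{-1}$. Consider an independent list consisting of the columns in a set $S$ and one vector $e_i$. If the list has no unit vector, omit $X_i$ and $c_0$ below. For $c$ supported on $S$, put

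$$
y=\sum_{v\in S}c_vm_v^\circ-c_0e_i,\qquad x=(I-B)^{-1}c,\qquad 
T=\{X_i\}\cup\{L_k:X_k\in S\cup\{X_i\}\}.
$$

Then $|T|\le6$ and $x_X=y+c_0e_i$. For $L_k\notin T$ we have $y_k=B_{X_kL_k}x_{L_k}$. Hence all coordinates of $x$ outside $T$ are $O(\|y\|_\infty)$. Since $c$ vanishes outside $S$,

$$
\|(I-B)_{V\setminus S,T}\,x_T\|_\infty=O(\|y\|_\infty).
$$

The matrix on the left is injective. Indeed, a nonzero null vector $x'$, extended by zero, would give a nonzero vector $c'=(I-B)x'$ supported on $S$ with $\sum_vc_v'm_v^\circ\in\mathbb Re_i$. This contradicts the independence of the list.

Cramer's rule and the bound on the minors now give $\|x\|_\infty=O(\|y\|_\infty)$. The same bound follows for $c$ and $c_0$. Since $\|m_v^\circ\|_\infty\le2.5$, the normalized list has a margin bounded below independently of $q$. ∎

## Appendix D. The Proof of Theorem 4.1

**Step 1: two bivariate models.** Let $N$ be the largest odd integer not exceeding $1/\tau$. Then $N\ge3$ and $N\ge1/(2\tau)$. Let $T_N$ be the Chebyshev polynomial of degree $N$. Let $\theta^{0}$ and $\theta^{1}$ list the solutions of $T_N(x)=0$ and $T_N(x)=1/2$, respectively.

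Each list consists of $N$ distinct points of $[-1,1]$, and only $\theta^0$ contains zero. The identity $T_N(\cos\phi)=\cos N\phi$ shows that, in either list with zero adjoined, distinct points are at least $1/(2N^2)$ apart. The two defining polynomials differ only in their constant terms. Hence every symmetric polynomial of degree less than $N$ takes the same value at $\theta^0$ and $\theta^1$.

Let $U_0,\dots,U_N$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\xi$ be standard normal, all independent. Put $\lambda=8N^2\gamma$, which is at most $1/2$ for small $c_0$. For $h=0,1$, let $P_h$ be the law of

$$
X_1=N^{-1/2}\sum_{k=1}^NU_k,\qquad X_2=\lambda S_h+\frac{\xi+U_0}2,\qquad 
S_h=N^{-1/2}\sum_{k=1}^N\theta_k^hU_k .
$$

In model 0, the variable $U_k$ with $\theta_k^0=0$ is the disturbance of $X_1$, the other $U_k$ with $k\ge1$ are latent confounders, and there is no edge between $X_1$ and $X_2$. In model 1, $U_1$ is the disturbance of $X_1$, and $X_1\to X_2$ has coefficient $\lambda\theta_1^1$. Each $U_k$ with $k\ge2$ is then a confounder with direct effect $\lambda N^{-1/2}(\theta_k^1-\theta_1^1)$ on $X_2$.

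The standardized disturbances $U_k$ and $(\xi+U_0)/\sqrt2$ satisfy A1 with $\sigma=1$. Their fourth cumulants are $-6/5$ and $-3/10$, so they are $1/3$-non-Gaussian. They contribute variance $1/N$ to $X_1$ and $1/2$ to $X_2$, respectively, which gives the required visibility.

The normalized columns are $(1,\lambda\theta_k^h)^\top$ and $(0,1)^\top$. Distinct slopes, including the slope zero of $e_1$, differ by at least $4\gamma$. This gives A3, A4 and (3.1). Only model 0 has a column supported on $X_1$ alone, so the two graphs are not equivalent.

**Step 2: the two laws are close.** For bounded $f$ and $r<N$, the expectation $E[f(X_1)S_h^r]$ is a symmetric polynomial of degree $r$ in $\theta^h$. Thus, conditionally on $X_1$, the variables $2\lambda S_0$ and $2\lambda S_1$ have the same first $N-1$ moments. Both are bounded in modulus by $a=2\lambda\sqrt{3N}$.

We now use the Hermite expansion as in [23]. Condition on $X_1$ and subtract the common conditional mean. Call the resulting variables $W_h$ and their moments $\mu_{h,r}$. Then $|W_h|\le2a$ and $EW_h^2\le a^2$. With $\varphi$ the standard normal density and $H_r$ the Hermite polynomials, the density of $W_h+\xi$ is

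$$
\varphi(y)\,Ee^{yW_h-W_h^2/2}=\varphi(y)\sum_{r\ge0}\frac{\mu_{h,r}H_r(y)}{r!}.
$$

By Jensen's inequality, this density is at least $\varphi(y)e^{-a^2/2}$. Orthogonality of the $H_r$ bounds the conditional $\chi^2$-divergence by

$$
e^{a^2/2}\sum_{r\ge N}\frac{(\mu_{1,r}-\mu_{0,r})^2}{r!}
\le4e^{5a^2}\frac{(4a^2)^N}{N!}\le(C_2\lambda^2)^N,
$$

where $C_2$ is an absolute constant. The law of $X_1$ is the same in both models, and adding $U_0$ cannot increase the divergence. For small $c_0$ we have $C_2\lambda^2=64C_2N^4\gamma^2\le\gamma$. Therefore

$$
\chi^2(P_1\|P_0)\le\gamma^N .
$$

**Step 3: many pairs.** Take $m=\lfloor p/2\rfloor$ independent pairs, and add an isolated uniform variable if $p$ is odd. The assumptions still hold, because different pairs occupy disjoint coordinates. Let $Q_0$ be the law of the sample when all pairs follow $P_0$. Let $Q_k$ be its law when pair $k$ follows $P_1$ and the others follow $P_0$.

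The likelihood ratios $dQ_k/dQ_0$ are independent under $Q_0$, so

$$
\chi^2\Big(\frac1m\sum_{k=1}^mQ_k\,\Big\|\,Q_0\Big)\le\frac{(1+\gamma^N)^n-1}m .
$$

If $n\le\gamma^{-N}\log(1+m/4)$, this is at most $1/4$, and the total variation distance is at most $1/4$. A procedure of either kind in the theorem would distinguish $Q_0$ from the mixture with both error probabilities at most $1/3$. That requires total variation distance at least $1/3$. Since $N\ge1/(2\tau)$, the theorem follows. ∎
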